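# A Short Combinatorial Proof of Constant Factor Approximation for the Knapsack Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the knapsack median problem, clients with demands and facilities with opening costs lie in a metric space. One must open facilities of total cost at most a budget $B$ so as to minimize the total connection cost. Kumar gave the first constant factor approximation algorithm, with ratio 2706. His proof and its later improvements round a strengthened linear program. We give a short, self-contained proof that uses no linear programming. For every $\varepsilon\in(0,1]$, our algorithm has ratio $20+\varepsilon$ and never exceeds the budget. It is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. It greedily builds a list of laminar families of facilities and runs a knapsack dynamic program on each of them.

## 1 Problem Definition

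In the $k$-median problem we open $k$ facilities so that clients travel as little as possible. When some facilities cost more to open than others, it is natural to bound their total cost rather than their number. This gives the `Knapsack Median Problem`. Its input consists of clients $\mathcal D$ with demands $d_j\ge0$, facilities $\mathcal F$ with opening costs $f_i\ge0$, a metric $c$ on $\mathcal D\cup\mathcal F$, and a budget $B$. We seek a set $S\subseteq\mathcal F$ with $\sum_{i\in S}f_i\le B$ that minimizes $\sum_j d_j\,c(j,S)$, where $c(j,S)$ is the distance from $j$ to the nearest facility of $S$.

The natural LP relaxation has unbounded integrality gap [CG05]. To see this, take two distant facilities of costs $1$ and $B>1$, with a unit client at each. Only one can be opened, yet the LP opens the first fully and the second to extent $1-1/B$, and so pays a $1/B$ fraction of the optimum. Kumar [Kum12] got around this by bounding how far each client may travel. He obtained a polynomial time 2706-approximation algorithm, answering a question of Krishnaswamy et al. [KKN+11].

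We prove Kumar's theorem, with ratio $20+\varepsilon$, by comparing directly with an optimal integral solution. The metric, demands and opening costs may be arbitrary non-negative rationals given in binary. Our aim is a simple proof. Better ratios are known, and our running time is a polynomial of high degree.

### 1.1 Related Work

Charikar and Li [CL12] improved Kumar's ratio to 34, and Swamy [Swa16] improved it to 32. These are the simplest earlier proofs we know. Both solve an LP strengthened by Kumar's distance bounds, cluster the clients, and move to a vertex of a second polytope. Both then need a separate argument for the clients affected by the knapsack constraint at that vertex. Byrka et al. [BPR+18] added sparsification and obtained 17.46. Sparsification together with iterative rounding gives $7.081+\varepsilon$ [KLS18] and $6.387+\varepsilon$ [GMZ21].

The work closest to ours in technique concerns center problems with outliers. Chakrabarty and Negahbani [CN18] approximate knapsack center with outliers by running the greedy clustering of Hochbaum and Shmoys [HS86] in an order found by the ellipsoid method. Bajpai et al. [BCCN21] extend this to clients with different radii (see also the correction in [CS24]). They bucket the radii geometrically, cluster each bucket, arrange the clusters in a forest, and run a dynamic program on the forest inside the ellipsoid method.

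The problem we solve in Section 4 is the supplier version of their problem, and the plan of bucketing, clustering and dynamic programming is theirs. We contribute the reduction from knapsack median to this problem, and a short solution of it in which a counter replaces the ellipsoid method. The analysis of the counter is the perceptron convergence argument of Block and Novikoff [Blo62, Nov62]. Measuring cost in units of a guessed optimum comes from the knapsack approximation scheme of Ibarra and Kim [IK75]. None of these results is used as a black box.

### 1.2 Our Techniques

The distance from a client to a solution can be measured by drawing concentric balls around the client and counting those that contain no open facility. So it is enough to open facilities in, or near, as many balls as possible. If the balls were laminar (any two disjoint or nested), this would be a knapsack problem on a tree.

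A greedy pass makes them laminar. It selects some balls as *leaders*, enlarges them slightly, and replaces every other ball by a nearby leader of the same radius. The danger is that many balls which the optimum hits may be replaced by a leader which it misses.

We therefore make many passes. In each pass every ball pays one token to its leader, and among balls of equal radius the poorest go first. Tokens never move to a richer ball, so no set of balls can keep making a profit. In particular, there is a pass in which the balls missed by the optimum make no profit. In that pass, the replacement does not increase the number of balls that the optimum misses.

Section 2 fixes notation, and Section 3 reduces the problem to counting balls. Section 4.1 builds the laminar families. Section 4.2 gives the dynamic program and proves the theorem.

## 2 Preliminaries

We discard clients of zero demand and scale the input so that all demands and distances are integers. Distinct points may be at distance zero. Let $n=|\mathcal D|\ge1$ and $m=|\mathcal F|$, and fix a rational $\varepsilon\in(0,1]$.

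A set $S\subseteq\mathcal F$ is *feasible* if it is non-empty and $\sum_{i\in S}f_i\le B$. We assume that some $f_i$ is at most $B$, since otherwise there is no solution. Write $\mathtt{cost}(S)=\sum_j d_j\,c(j,S)$. Fix an optimal feasible set $O$, and let $\mathtt{OPT}=\mathtt{cost}(O)$. Two sets *meet* if their intersection is non-empty.

## 3 Reduction to Counting Balls

Let $\Gamma\ge1$ be a guess for $\mathtt{OPT}$. The algorithm will try powers of two. Set
$$\delta=\frac{\varepsilon\Gamma}{20n},\qquad M=\left\lceil \frac{40n}{\varepsilon}\right\rceil,\qquad N=nM.$$

A *ball* is a pair $b=(j,k)$ with $j\in\mathcal D$ and $k\in\{1,\dots,M\}$, so there are $N$ balls. Its *center* is $j$. Its *radius* $r(b)$ is the unique number of the form $4^\ell$, $\ell\in\mathbb Z$, such that
$$k\delta\le d_j\,r(b)<4k\delta. \tag{3.1}$$

Let $F(b)=\{i\in\mathcal F: c(i,j)\le r(b)\}$, which may be empty. We say that $b$ is *far* from $S$ if $c(j,S)>5r(b)$. The analysis uses the set of balls missed by the optimum,
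$$X=\{b: F(b)\cap O=\emptyset\}.$$

**Lemma 3.1.** *Suppose $\mathtt{OPT}<2\Gamma$. If at most $|X|$ balls are far from a feasible set $S$, then $\mathtt{cost}(S)<20\cdot\mathtt{OPT}+\varepsilon\Gamma$.*

*Proof:* If $b=(j,k)\in X$, then $k\delta\le d_j\,r(b)<d_j\,c(j,O)$. So at most $d_j\,c(j,O)/\delta$ balls of $X$ have center $j$, and
$$|X|\le \mathtt{OPT}/\delta<2\Gamma/\delta\le M.$$

Let $u_j$ be the number of balls with center $j$ that are far from $S$. Since $u_j\le|X|<M$, the balls $(j,1),\dots,(j,u_j+1)$ all exist, and one of them is not far from $S$. By (3.1), this gives $d_j\,c(j,S)<20(u_j+1)\delta$. Summing over $j$,
$$\mathtt{cost}(S)<20\delta|X|+20\delta n\le20\cdot\mathtt{OPT}+\varepsilon\Gamma.\qquad\blacksquare$$

## 4 Finding a Solution

We now find a set $S$ as in Lemma 3.1 without knowing $X$. We first replace the balls by a laminar family in several different ways, and then optimize exactly over each family.

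### 4.1 Modifying the balls

Each ball $b$ has an integer *balance* $z(b)$, which starts at $0$ and may become negative. We perform $N^3$ passes. Only the balances are carried from one pass to the next. A pass has two steps.

**(i) Choosing leaders:** Go through the balls in increasing order of radius. Among balls of equal radius, go in increasing order of balance, breaking remaining ties arbitrarily. Treat each ball $b$ as follows.

- If some earlier leader $a$ has $r(a)=r(b)$ and its set $K(a)$ meets $F(b)$, set $\pi(b)=a$ for one such $a$.
- Otherwise make $b$ a *leader* and set $\pi(b)=b$. Define $K(b)$ as the union of $F(b)$ and all the sets $K(a)$ of earlier leaders that meet $F(b)$.

**(ii) Updating the balances:** Every ball $b$ pays one token to $\pi(b)$. That is, replace $z$ by $z+g$, where $g(a)=|\pi^{-1}(a)|-1$.

The first lemma describes a single pass.

**Lemma 4.1.** *In every pass, the sets $K(a)$ of the leaders form a laminar family. Further, for every ball $b$, all facilities of $K(\pi(b))$ lie within distance $5r(b)$ of the center of $b$.*

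*Proof:* We show by induction along the pass that each leader $b$ has two properties.

(a) Every earlier set $K(a)$ that meets $K(b)$ is contained in $K(b)$.

(b) The set $K(b)$ lies within distance $2r(b)$ of the center of $b$, and hence has diameter at most $4r(b)$.

Property (a) holds by construction if $K(a)$ meets $F(b)$. If it does not, then $K(a)$ meets an earlier set $K(a')$ which does meet $F(b)$. By induction these two sets are nested. Only $K(a')$ meets $F(b)$, so $K(a)\subseteq K(a')\subseteq K(b)$.

For (b), let $K(a)$ be an earlier set that meets $F(b)$. Since $b$ became a leader, $r(a)\neq r(b)$, and so $r(a)\le r(b)/4$. By induction $K(a)$ has diameter at most $r(b)$. As it meets $F(b)$, it lies within $2r(b)$ of the center of $b$.

Laminarity follows from (a), and the distance bound for leaders follows from (b). If $b$ is not a leader, then $K(\pi(b))$ meets $F(b)$ and has diameter at most $4r(b)$, which gives the bound $5r(b)$. ∎

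The second lemma shows that one of the passes suits the optimum.

**Lemma 4.2.** *In some pass, at most $|X|$ balls $b$ have $\pi(b)\in X$.*

*Proof:* Consider a pass that starts with balances $z$. The order in step (i) ensures that $z(\pi(b))\le z(b)$ for every $b$. Also, the numbers $|\pi^{-1}(a)|$ sum to $N$. Hence
$$\langle z,g\rangle=\sum_b\bigl(z(\pi(b))-z(b)\bigr)\le0,\qquad \|g\|^2=\sum_a|\pi^{-1}(a)|^2-N<N^2 .$$
It follows that $\|z+g\|^2<\|z\|^2+N^2$. After all $N^3$ passes we therefore have $\|z\|^2<N^5$, and the Cauchy–Schwarz inequality gives
$$\sum_{a\in X}z(a)\le\sqrt N\,\|z\|<N^3 .$$

Each pass changes the sum on the left by the integer $|\pi^{-1}(X)|-|X|$. The sum starts at $0$, so this integer cannot be positive in all $N^3$ passes. ∎

### 4.2 A dynamic program

We can now state the main result.

**Theorem 4.1.** *There is a deterministic algorithm which, given a feasible instance of the `Knapsack Median Problem` and a rational $\varepsilon\in(0,1]$, finds a set of facilities of opening cost at most $B$ and connection cost at most $(20+\varepsilon)\cdot\mathtt{OPT}$. Its running time is polynomial in the input size and $1/\varepsilon$.*

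The remaining ingredient is the usual knapsack recurrence, run on a tree.

**Lemma 4.3.** *Given a laminar list of $N$ subsets of $\mathcal F$, possibly with repeated or empty entries, we can find a feasible set that meets the largest possible number of entries using $O(mN^2)$ arithmetic operations.*

*Proof:* The distinct non-empty entries, together with $\mathcal F$ and all singletons, form a tree under inclusion. While some node has more than two children, insert the union of two of them as a new node. The result is a binary tree with $m$ leaves, in which every internal node is the disjoint union of its two children.

Let $w(K)$ be the number of times the node $K$ occurs in the list. For $0\le t\le N$, let $A(K,t)$ be the least opening cost of a non-empty set $S\subseteq K$ that meets exactly $t$ of the entries contained in $K$. Set $A(K,t)=\infty$ if there is no such set or if $t<0$.

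At a leaf, $A(\{i\},t)$ equals $f_i$ for $t=w(\{i\})$ and is $\infty$ otherwise. Now let $K$ have children $K'$ and $K''$. A non-empty set $S\subseteq K$ meets all $w(K)$ copies of $K$, and every other non-empty entry contained in $K$ lies in exactly one child. The set $S$ lies in $K'$, lies in $K''$, or meets both. So, with $s=t-w(K)$,
$$A(K,t)=\min\Bigl\{A(K',s),\ A(K'',s),\ \min_{0\le s'\le s}\bigl(A(K',s')+A(K'',s-s')\bigr)\Bigr\}.$$

Fill in the table from the leaves up, using $O(N^2)$ operations per node. Take the largest $t$ with $A(\mathcal F,t)\le B$, and trace back a set that attains it. ∎

*Proof of Theorem 4.1:* Let $\Lambda=1+\sum_j d_j\max_i c(i,j)$, so that $\mathtt{OPT}<\Lambda$. The algorithm is as follows.

1. For each $\Gamma\in\{1,2,4,\dots\}$ with $\Gamma\le\Lambda$, form the balls of Section 3 and run the $N^3$ passes of Section 4.1.
2. In each pass, apply Lemma 4.3 to the list with one entry $K(\pi(b))$ for every ball $b$. This list is laminar by Lemma 4.1.
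3. Among all the feasible sets found, output one of least connection cost.

There are at most $1+\log_2\Lambda$ guesses. Each takes $O(mN^5)$ operations on numbers of polynomial length, where $N=O(n^2/\varepsilon)$. So the running time is polynomial.

To bound the cost, consider the guess with $\Gamma\le\mathtt{OPT}<2\Gamma$, or the guess $\Gamma=1$ if $\mathtt{OPT}=0$. Take the pass given by Lemma 4.2. If $\pi(b)\notin X$, then $O$ meets $F(\pi(b))\subseteq K(\pi(b))$. Thus $O$ meets all but at most $|X|$ entries of the list. Since $O$ is feasible, the same is true of the set $S$ computed in this pass.

By Lemma 4.1, a ball whose entry meets $S$ is not far from $S$. So at most $|X|$ balls are far from $S$, and Lemma 3.1 gives
$$\mathtt{cost}(S)<20\cdot\mathtt{OPT}+\varepsilon\Gamma .$$
If $\mathtt{OPT}\ge1$, the right side is at most $(20+\varepsilon)\cdot\mathtt{OPT}$. If $\mathtt{OPT}=0$, then $\mathtt{cost}(S)$ is a non-negative integer less than $1$, so it is $0$. ∎

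## References

[BCCN21] Tanvi Bajpai, Deeparnab Chakrabarty, Chandra Chekuri, and Maryam Negahbani. Revisiting priority $k$-center: Fairness and outliers. In *ICALP*, 2021. arXiv:2103.03337.

[Blo62] H. D. Block. The perceptron: A model for brain functioning. I. *Reviews of Modern Physics*, 34, 1962.

[BPR+18] Jarosław Byrka, Thomas Pensyl, Bartosz Rybicki, Joachim Spoerhase, Aravind Srinivasan, and Khoa Trinh. An improved approximation algorithm for knapsack median using sparsification. *Algorithmica*, 80, 2018.

[CG05] Moses Charikar and Sudipto Guha. Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.*, 34(4):803–824, 2005.

[CL12] Moses Charikar and Shi Li. A dependent LP-rounding approach for the $k$-median problem. In *ICALP*, pages 194–205, 2012.

[CN18] Deeparnab Chakrabarty and Maryam Negahbani. Generalized center problems with outliers. In *ICALP*, 2018. arXiv:1805.02217.

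[CS24] Chandra Chekuri and Junkai Song. Colorful priority $k$-supplier. arXiv:2406.14984, 2024.

[GMZ21] Anupam Gupta, Benjamin Moseley, and Rudy Zhou. Structural iterative rounding for generalized $k$-median problems. In *ICALP*, 2021. arXiv:2009.00808.

[HS86] Dorit S. Hochbaum and David B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.

[IK75] Oscar H. Ibarra and Chul E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22(4):463–468, 1975.

[KKN+11] Ravishankar Krishnaswamy, Amit Kumar, Viswanath Nagarajan, Yogish Sabharwal, and Barna Saha. The matroid median problem. In *SODA*, pages 1117–1130, 2011.

[KLS18] Ravishankar Krishnaswamy, Shi Li, and Sai Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *STOC*, 2018. arXiv:1711.01323.

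[Kum12] Amit Kumar. Constant factor approximation algorithm for the knapsack median problem. In *SODA*, 2012.

[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[Swa16] Chaitanya Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Trans. Algorithms*, 12(4), 2016. arXiv:1310.7834.
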